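# Duality and Successive Projections for Bregman Distances on Curved Domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the closed convex sets on which a continuous Legendre function can satisfy the duality theorem of Della Pietra, Della Pietra and Lafferty, and prove that on these sets iterative projection algorithms converge to the correct point. The cone of positive semidefinite matrices is not among them. We show that for quantum relative entropy, alternating projections onto two linear families can converge to the wrong point, and successive projections onto five can fail to converge.

**Keywords:** Bregman distance, convex duality, property (P), alternating projections, quantum relative entropy

## I. Introduction

Many fitting procedures in statistics and machine learning are justified by one short argument. The iterates stay in a parametric family $\mathcal Q$, and their limit points satisfy the linear constraints that define a feasible set $\mathcal P$. If $\mathcal P$ meets the closure $\overline{\mathcal Q}$ only at the solution, then the iterates converge to it. Iterative proportional fitting, iterative scaling and boosting have all been analyzed in this way. The argument is valuable because it allows the solution to lie on the boundary of the domain.

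Della Pietra, Della Pietra and Lafferty (2001) proved the required duality theorem for Bregman distances that extend continuously to the boundary. That assumption restricts the shape of the domain. For a continuous Legendre function on a compact set, Pauwels (2023) showed that even the condition $D_\phi(q,q_k)\to0$ for $q_k\to q$ forces the set to be a polytope. In this paper we ask on which domains the *conclusion* of the duality theorem is true, and what happens to the algorithms when it is false.

For continuous Legendre functions with closed domain and finite conjugate, we show that duality holds exactly when two conditions are met. The function must be Legendre on every line, and the domain must have property (P), a condition from approximation theory (Brown, 1964; Reif, 1979; Balashov, 2002). Every closed convex set with nonempty interior and property (P) carries such a function. These sets include all those defined by finitely many convex polynomial inequalities. On them we prove convergence for auxiliary function algorithms, for successive projections in any order, and for all the Fejér sequences that Pauwels treats on polytopes.

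We then show that the loss of duality affects the most basic algorithm. Csiszár (1975) proved that on a finite alphabet, cyclic Kullback-Leibler projections onto linear families converge to the projection onto their intersection, even if every feasible distribution has zeros. **The corresponding statement for density matrices is false.** We give two explicit linear families of $7\times7$ density matrices for which alternating projections, started at the maximally mixed state, converge to a feasible state that does not have maximum entropy. With five families taken in a suitable order, the projections do not converge at all.

Several earlier results are close to ours. Bauschke (2003) proved duality for general Legendre functions under a constraint qualification, and Csiszár and Matúš (2012) treated boundary solutions for integral functionals. Weis and Knauf (2012) found that the Euclidean closure of a quantum exponential family can be too large, and Weis (2014b) recovered a Pythagorean theorem using a smaller closure. Weis (2014a) related continuity of maximum entropy inference to openness of the constraint map, and Reif (1979) characterized (P) by openness of affine maps. The role of (P) in the uniqueness part of our theorem is close to a combination of these last two results.

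Successive projections go back to Bregman (1967), and their matrix versions are studied by Dhillon and Tropp (2007) and Ji (2022). Bauschke and Borwein (1997) proved convergence in arbitrary order for their class of Bregman/Legendre functions, and observed in their Example 7.29 that matrix entropy lies outside it. To our knowledge, it has not been shown before that the method itself fails for matrix entropy.

Section II fixes the setting and introduces the two conditions. Section III characterizes duality, and Section IV derives the convergence results. Section V contains the counterexamples, and depends only on Sections II.A and II.B.

## II. Bregman Distances on Closed Domains

We first state our assumptions and collect some facts that hold on any domain. We then introduce the two conditions that govern duality. Our terminology is that of Rockafellar (1970).

### A. Notation and Assumptions

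Throughout, $\phi$ is a convex function on $\mathbb R^m$ with effective domain $\Delta$, and we assume:

B1. $\phi$ is of Legendre type;

B2. $\phi^*$ is finite everywhere, or equivalently $\phi(p)/|p|\to\infty$ as $|p|\to\infty$;

B3. $\Delta$ is closed, and the restriction of $\phi$ to $\Delta$ is continuous.

By B1 and B2, $\nabla\phi$ is a bijection from $\operatorname{int}\Delta$ onto $\mathbb R^m$ with inverse $\nabla\phi^*$. Writing $\phi'(q;d)$ for the one-sided directional derivative, we define for all $p,q\in\Delta$

$$D_\phi(p,q)=\phi(p)-\phi(q)-\phi'(q;p-q)\in[0,\infty]. \tag{2.1}$$

For interior $q$ this is the usual Bregman distance. For classical and quantum relative entropy it also gives the usual boundary values. Since difference quotients are monotone,

$$D_\phi(p,q)\ \ge\ \phi(p)+\phi(q)-2\phi\big(\tfrac{p+q}2\big). \tag{2.2}$$

If $\phi$ is strictly convex on $\Delta$, the right side is positive for $p\ne q$.

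**Definition 2.1.** *Let $F$ be an $m\times n$ matrix, $p_0\in\Delta$ and $q_0\in\operatorname{int}\Delta$. Put $\mathcal L_\phi(q,v)=\nabla\phi^*(\nabla\phi(q)+v)$. The linear family and the Legendre-Bregman projection family are*

$$\mathcal P(p_0,F)=\{p\in\Delta \mid F^\top p=F^\top p_0\},\qquad \mathcal Q(q_0,F)=\{\mathcal L_\phi(q_0,F\lambda)\mid\lambda\in\mathbb R^n\}.$$

We abbreviate these to $\mathcal P$ and $\mathcal Q$, and write $\overline{\mathcal Q}$ for the closure in $\mathbb R^m$. An interior point $q$ belongs to $\mathcal Q$ exactly when

$$\langle\nabla\phi(q),d\rangle=\langle\nabla\phi(q_0),d\rangle\quad\text{for all }d\in\ker F^\top. \tag{2.3}$$

### B. Basic Facts

By B2 and B3, the function $D_\phi(\cdot,q_0)$ is continuous on $\Delta$ and has compact sublevel sets. Its minimizer on $\mathcal P$, when unique, is called the *projection* of $q_0$ onto $\mathcal P$. The following is standard, by Theorem 3.12 of Bauschke and Borwein (1997) and Lagrange's rule.

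**Proposition 2.2.** *If $\mathcal P$ meets $\operatorname{int}\Delta$, then the projection $\hat q$ of $q_0$ onto $\mathcal P$ is the unique point of $\mathcal P\cap\mathcal Q$. Moreover, $D_\phi(p,q_0)=D_\phi(p,\hat q)+D_\phi(\hat q,q_0)$ for all $p\in\mathcal P$.*

Coercivity in the second argument follows from our assumptions.

**Proposition 2.3.** *For $p\in\Delta$ and $c\ge0$, the set $\{q\in\operatorname{int}\Delta\mid D_\phi(p,q)\le c\}$ is bounded.*

*Proof.* Let $q$ be in this set with $T=|q-p|>1$, and put $z=p+(q-p)/T$. The tangent plane at $q$ lies below $\phi$ at $z$, so

$$\phi(z)\ge(1-1/T)\big(\phi(p)-D_\phi(p,q)\big)+\phi(q)/T .$$

Thus $\phi(q)/T\le\phi(z)+|\phi(p)|+c$. The right side is bounded by B3, so $T$ is bounded by B2. □

**Definition 2.4.** *Let $\mathcal P_i=\mathcal P(p_0,F_i)$, $i=1,\dots,k$, be linear families, each meeting $\operatorname{int}\Delta$. A sequence of successive projections starts at $q^{(0)}=q_0\in\operatorname{int}\Delta$ and takes $q^{(t+1)}$ to be the projection of $q^{(t)}$ onto one of the families. Each family is used infinitely often.*

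The intersection of the families is $\mathcal P(p_0,F)$ for $F=[F_1\cdots F_k]$, and it need not meet $\operatorname{int}\Delta$. By Proposition 2.2 all the iterates lie in $\mathcal Q(q_0,F)$.

**Proposition 2.5.** *If $\phi$ is strictly convex on $\Delta$, then a sequence of successive projections is bounded, and $q^{(t+1)}-q^{(t)}\to0$.*

*Proof.* At each step $D_\phi(p_0,q^{(t)})$ decreases by $D_\phi(q^{(t+1)},q^{(t)})$. Hence the sequence is bounded by Proposition 2.3, and these decrements tend to zero. The right side of (2.2) is continuous and vanishes only when $p=q$, so the second claim follows by compactness. □

### C. The Two Conditions

**Definition 2.6.** *The function $\phi$ is Legendre on lines if its restriction to every line that meets $\Delta$ in more than one point is a Legendre function of one variable.*

This extends B1 to chords that lie in the boundary. It implies strict convexity on $\Delta$. For a closed convex function whose domain has nonempty interior it also implies B1 (Rockafellar, 1970; Theorem 25.2 and Lemma 26.2).

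For $q\in\Delta$, let $V(q)$ be the linear space of all $d$ such that $q\pm\epsilon d\in\Delta$ for some $\epsilon>0$. If $\phi$ is Legendre on lines and $q+d\in\Delta$, then steepness at the ends of a chord gives

$$\phi'(q;d)>-\infty\iff d\in V(q). \tag{2.4}$$

Also $\phi'(q;\cdot)$ is sublinear and odd on $V(q)$, and is therefore linear there.

**Definition 2.7.** *A closed convex set $\Delta$ has property (P) if, whenever $q$ and $q+d$ lie in $\Delta$, there is an $\epsilon>0$ such that $q'+\epsilon d\in\Delta$ for all $q'\in\Delta$ sufficiently close to $q$.*

Strictly convex sets have (P), and the property is preserved by finite intersections and products. It also holds for $\{g\le0\}$ when $g$ is convex and real analytic on $\mathbb R^m$. Indeed, if $g(q+d/2)<0$ we may take $\epsilon=1/2$. Otherwise $g$ vanishes on the segment, hence on the whole line, and by convexity it is constant along every parallel line.

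A pointed cone with infinitely many extreme rays does not have (P). To see this, take distinct unit generators $q_k\to q$ and put $d=-q$. If $q_k\ne q$, then $q_k-\epsilon q\in\Delta$ would contradict extremality. This excludes the Lorentz cones in dimension at least three, and the positive semidefinite cones of order at least two.

Property (P) enters through the following semicontinuity statement. The argument is that of Lemma 1 in Tseng and Bertsekas (1991).

**Proposition 2.8.** *Suppose that $\Delta$ has (P). If $q_k\to q$ in $\Delta$ and $q+d\in\Delta$, then $\limsup_k\phi'(q_k;d)\le\phi'(q;d)$.*

*Proof.* For $0<t\le\epsilon$ and large $k$ we have $q_k+td\in\Delta$. By B3,

$$\phi'(q_k;d)\le\frac{\phi(q_k+td)-\phi(q_k)}t\ \longrightarrow\ \frac{\phi(q+td)-\phi(q)}t .$$

Now let $t\downarrow0$. □

## III. Duality

In this section we characterize first the functions, and then the domains, for which duality holds. The property in question is the conclusion of Proposition 3.2 of Della Pietra et al. (2001).

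**Definition 3.1.** *We say that duality holds for $\phi$ if for every $F$, $p_0\in\Delta$ and $q_0\in\operatorname{int}\Delta$ there is a point $q_\star\in\Delta$ with the following properties, each of which determines it uniquely:*

1. $q_\star\in\mathcal P\cap\overline{\mathcal Q}$;
2. $D_\phi(p,q)=D_\phi(p,q_\star)+D_\phi(q_\star,q)$ *for all $p\in\mathcal P$ and $q\in\overline{\mathcal Q}$;*
3. *$q_\star$ minimizes $D_\phi(\cdot,q_0)$ on $\mathcal P$;*
4. *$q_\star$ minimizes $D_\phi(p_0,\cdot)$ on $\overline{\mathcal Q}$.*

**Proposition 3.2.** *Let $\phi$ satisfy B1–B3. Then duality holds for $\phi$ if and only if $\phi$ is Legendre on lines and $\Delta$ has property (P).*

On a curved domain $D_\phi$ is discontinuous, so we cannot obtain (2) by taking limits of distances. We take limits of derivatives in the fixed directions $\ker F^\top$ instead. The proof uses three lemmas.

**Lemma 3.3.** *If $\phi$ is strictly convex on $\Delta$, then the projection $q_\star$ of $q_0$ onto $\mathcal P$ lies in $\overline{\mathcal Q}$.*

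*Proof.* The point $p_k=q_\star+(q_0-q_\star)/k$ is interior, so the projection $q_k$ of $q_0$ onto $\mathcal P(p_k,F)$ lies in $\mathcal Q$. By minimality and convexity,

$$D_\phi(q_k,q_0)\le D_\phi(p_k,q_0)\le D_\phi(q_\star,q_0).$$

Thus $(q_k)$ has a cluster point. This point lies in $\mathcal P$ and minimizes $D_\phi(\cdot,q_0)$ there, so it equals $q_\star$. □

In the next two lemmas, $\phi$ is Legendre on lines and $\Delta$ has (P).

**Lemma 3.4.** *Let $q\in\overline{\mathcal Q}$ and $d\in\ker F^\top$, with $q+d\in\Delta$. Then $d\in V(q)$ and $\phi'(q;d)=\langle\nabla\phi(q_0),d\rangle$.*

*Proof.* Approximate $q$ by points of $\mathcal Q$. By (2.3) and Proposition 2.8, $\phi'(q;d)\ge\langle\nabla\phi(q_0),d\rangle$. Hence $d\in V(q)$ by (2.4). The same inequality therefore applies to $-\epsilon d$, and linearity on $V(q)$ gives equality. □

**Lemma 3.5.** *Every $q_\star\in\mathcal P\cap\overline{\mathcal Q}$ has property (2).*

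*Proof.* Let $p\in\mathcal P$, $q\in\overline{\mathcal Q}$ and $d=p-q_\star$. By Lemma 3.4, $\phi'(q_\star;d)=\langle\nabla\phi(q_0),d\rangle$. In view of (2.1), we must show that

$$\phi'(q;p-q)=\phi'(q;q_\star-q)+\langle\nabla\phi(q_0),d\rangle. \tag{3.1}$$

This is clear if both derivatives are $-\infty$. Otherwise (2.4) shows that one of the points $p,q_\star$ lies in $q+V(q)$. Call that point $a$ and the other $b$.

We can write $q=(1-\epsilon)q'+\epsilon a$ with $q'\in\Delta$ and $0<\epsilon<1$. Then

$$q+\epsilon(b-a)=(1-\epsilon)q'+\epsilon b\in\Delta .$$

Since $b-a=\pm d$, Lemma 3.4 gives $d\in V(q)$ and $\phi'(q;d)=\langle\nabla\phi(q_0),d\rangle$. So both $p-q$ and $q_\star-q$ lie in $V(q)$, and (3.1) follows by linearity. □

*Proof of Proposition 3.2.* Assume the two conditions, and let $q_\star$ be the projection of $q_0$ onto $\mathcal P$. It is the only point with property (3), and it has (1) and (2) by Lemmas 3.3 and 3.5.

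The remaining claims follow from (2) as in Della Pietra et al. (2001). Taking $p=p_0$ and $q=q_0$ shows that $D_\phi(p_0,q_\star)$ is finite. Taking $p=p_0$ and general $q$ then shows that $q_\star$ is the only point with property (4). If $q'$ has (1), apply (2) with $p=q=q'$. If $q'$ has (2), apply that identity with $p=q=q_\star$. In both cases $D_\phi(q',q_\star)=0$, so $q'=q_\star$.

Conversely, assume that duality holds. Let $q$ and $q+d$ be distinct points of $\Delta$, and put $h(t)=\phi(q+td)$. Take $p_0=q$ and choose $F$ with $\ker F^\top=\mathbb Rd$. For any real $\sigma$ we can choose $q_0$ with $\langle\nabla\phi(q_0),d\rangle=\sigma$, and then

$$D_\phi(q+td,q_0)=h(t)-\sigma t+\text{constant}.$$

By (3) this function has a unique minimizer $t_\sigma$ for each $\sigma$, so $h$ is strictly convex. Property (2), with $q_0$ as the second argument, reads

$$h'(t_\sigma;t-t_\sigma)=\sigma(t-t_\sigma)\quad\text{for all }t\in\operatorname{dom}h .$$

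Thus $t_\sigma$ determines $\sigma$, which means that $h$ has at most one subgradient at each point. By Theorem 26.1 of Rockafellar (1970), $h$ is essentially smooth. So $\phi$ is Legendre on lines.

Suppose now that (P) fails for this $q$ and $d$. Then there are $q_k\to q$ in $\Delta$ with $q_k+d/k\notin\Delta$. As $\Delta$ is closed, we may perturb $q_k$ to be interior. Choose $\sigma=h'(1/2)$, so that $q_\star=q+d/2$.

The projection of $q_0$ onto $\mathcal P(q_k,F)$ lies in $\mathcal Q$ and has the form $q_k+t_kd$ with $t_k<1/k$. Its Bregman distance to $q_0$ is at most $D_\phi(q_k,q_0)$, which is bounded by B3. These projections therefore have a cluster point $q+td$ with $t\le0$. This point has property (1) and differs from $q_\star$, a contradiction. □

The positive half also covers a boundary point $q_0$ with $D_\phi(p_0,q_0)<\infty$, if $\mathcal L_\phi(q_0,v)$ is defined as the maximizer of $\langle v,\cdot\rangle-D_\phi(\cdot,q_0)$. Indeed, by (2.4) the function $D_\phi(\cdot,q_0)$ is finite exactly on the face $\Delta\cap(q_0+V(q_0))$. The proposition applies to the restriction of $\phi$ to this face, and for $p$ outside the face both sides of (2) are infinite.

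We next show that (P) is the only restriction on the domain. The construction uses Gaussian perturbation, as in Abernethy et al. (2014) and Berthet et al. (2020).

**Proposition 3.6.** *Let $\Delta$ be a closed convex set with nonempty interior. There is a function with domain $\Delta$ that satisfies B1–B3 and for which duality holds if and only if $\Delta$ has (P).*

*Proof.* Only existence remains to be shown. Let $Z$ be a standard Gaussian vector, and for $p\in\Delta$ put

$$\phi(p)=\min\big\{\tfrac12\mathbb E|X-Z|^2\ \big|\ X\in L^2,\ X\in\Delta\text{ a.s.},\ \mathbb EX=p\big\}.$$

The minimizer $X_p$ exists and is unique, being a projection in $L^2$. Since $\mathbb E|X-Z|^2=|p|^2+\mathbb E|X-p-Z|^2$, the function $\phi-\frac12|\cdot|^2$ is convex and nonnegative. This gives strict convexity and B2. Weak compactness in $L^2$ gives lower semicontinuity.

For upper semicontinuity, we first observe that if $d\in V(y)$, then all points of $\Delta+\mathbb Rd$ near $y$ lie in $\Delta$. Indeed, let $y''\notin\Delta$ be near $y$, and let $y'$ be its nearest point in $\Delta$. By (P), $d\in V(y')$. So the normal $y''-y'$ is orthogonal to $d$, and the line $y''+\mathbb Rd$ misses $\Delta$.

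Now let $p_k\to p$ in $\Delta$ and $0<t<1$. Let $X'$ be the conditional expectation of $X_p$ on a finite partition. Applying the observation to each of its finitely many values, we see that $p_k+t(X'-p)$ takes values in $\Delta$ for large $k$. Its mean is $p_k$, so

$$\limsup_k\phi(p_k)\le\tfrac12\mathbb E|p+t(X'-p)-Z|^2.$$

Letting $t\to1$ and refining the partition proves B3.

Finally, consider a chord of $\Delta$ with direction $d$, and let $G$ be the smallest face containing it. Let $\sigma$ be a subgradient of $t\mapsto\phi(p+td)$ at $0$, where $p$ is on the chord. The chord meets the relative interior of $G$, so $\phi|_G$ has a subgradient $\theta$ at $p$ with $\langle\theta,d\rangle=\sigma$ (Rockafellar, 1970; Theorem 23.9).

A $\Delta$-valued variable with mean in $G$ takes its values in $G$. Hence $X_p$ minimizes $\frac12\mathbb E|X-Z|^2-\langle\theta,\mathbb EX\rangle$ among $G$-valued variables, and so it is the nearest point of $G$ to $Z+\theta$. With positive probability $X_p$ lies in the relative interior of $G$, and on this event $\sigma=\langle X_p-Z,d\rangle$. Thus $p$ determines $\sigma$. It follows that $\phi$ is Legendre on lines, and Proposition 3.2 applies. □

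## IV. Convergence of Iterative Algorithms

Throughout this section $\phi$ satisfies B1–B3 and is strictly convex on $\Delta$, and $\Delta$ has (P). Classical convergence proofs use the implication $q_k\to q\Rightarrow D_\phi(q,q_k)\to0$, which fails even on a disk. The following lemma takes its place.

**Lemma 4.1.** *If $q_k\to q$ and $q_k'\to q'\ne q$, where $q_k$ and $q_k'$ are interior points, then*

$$\liminf_k\,\langle\nabla\phi(q_k')-\nabla\phi(q_k),\,q'-q\rangle>0 .$$

*Proof.* Put $d=q'-q$. By Proposition 2.8 and strict convexity,

$$\limsup_k\langle\nabla\phi(q_k),d\rangle\le\phi'(q;d)<\phi(q')-\phi(q)<-\phi'(q';-d)\le\liminf_k\langle\nabla\phi(q_k'),d\rangle.\qquad\square$$

By (2.3) and Lemma 3.3, it follows that $\mathcal P\cap\overline{\mathcal Q}$ consists of the projection $q_\star$ alone.

Following Della Pietra et al. (2001), an *auxiliary function* is a map $\mathcal A:\Delta\times\mathbb R^n\to\mathbb R$ with three properties:

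1. It is continuous in $q$, and $\mathcal A(q,0)=0$.
2. For interior $q$, $\ \mathcal A(q,\lambda)\le D_\phi(p_0,q)-D_\phi(p_0,\mathcal L_\phi(q,F\lambda))$.
3. If $\lambda=0$ maximizes $\mathcal A(q,\cdot)$, then $q\in\mathcal P$.

An *update sequence* sets $q^{(t+1)}=\mathcal L_\phi(q^{(t)},F\lambda^{(t)})$, where $\lambda^{(t)}$ maximizes $\mathcal A(q^{(t)},\cdot)$.

**Proposition 4.2.** *Every update sequence started at $q_0\in\operatorname{int}\Delta$ converges to $q_\star$.*

*Proof.* At each step $D_\phi(p_0,q^{(t)})$ decreases by at least $\max_\lambda\mathcal A(q^{(t)},\lambda)\ge0$. So the sequence is bounded and these maxima tend to zero. A cluster point $q$ then satisfies $\mathcal A(q,\lambda)\le0$ for all $\lambda$, and hence lies in $\mathcal P\cap\overline{\mathcal Q}$. □

**Proposition 4.3.** *Every sequence of successive projections converges to the projection of $q_0$ onto $\bigcap_i\mathcal P_i$.*

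*Proof.* A limit would lie in $\overline{\mathcal Q}$ and in every $\mathcal P_i$, so it is enough to prove convergence. Suppose that the sequence diverges. Among its cluster points choose one, $q$, that lies in the fewest families, and let $I=\{i\mid q\in\mathcal P_i\}$. Take a closed ball $U$ about $q$ that misses the other families and is so small that the sequence leaves it infinitely often.

Choose times $t_k$ with $q^{(t_k)}\to q$, and let $s_k\ge t_k$ be the last time before the next exit from $U$. After passing to a subsequence, $q^{(s_k)}\to q'\in U$. Proposition 2.5 shows that $q'\ne q$. The cluster point $q'$ lies in no family outside $I$, so by the choice of $q$ it lies in every family in $I$.

Between times $t_k$ and $s_k$ only families in $I$ are used. Each such step changes $\nabla\phi(q^{(t)})$ by a vector orthogonal to $q'-q$. This contradicts Lemma 4.1. □

The same lemma applies to general convex problems.

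**Proposition 4.4.** *Let $S\subset\Delta$ be nonempty, and let $q^{(t)}$ be a sequence of interior points all of whose cluster points lie in $S$. If $D_\phi(p,q^{(t)})$ has a finite limit for every $p\in S$, then $q^{(t)}$ converges.*

*Proof.* The sequence is bounded by Proposition 2.3. If $q\neq q'$ were two cluster points, then

$$\langle\nabla\phi(q^{(t)}),q'-q\rangle=D_\phi(q,q^{(t)})-D_\phi(q',q^{(t)})+\phi(q')-\phi(q)$$

would converge, contrary to Lemma 4.1. □

Under their usual hypotheses, mirror descent, the Bregman gradient method and Bregman proximal minimization all produce such sequences (Pauwels, 2023; Section 1.2). Their convergence therefore extends from polytopes to every domain with (P).

## V. Successive Projections for Quantum Relative Entropy

We now let $\Delta$ be the cone of real positive semidefinite matrices, with the trace inner product, and take $\phi(p)=\operatorname{tr}(p\log p-p)$. This function satisfies B1–B3 and is strictly convex. We have

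$$D_\phi(p,q)=\operatorname{tr}(p\log p-p\log q-p+q),\qquad\mathcal L_\phi(q,v)=\exp(\log q+v).$$

The examples below apply equally to complex Hermitian matrices, with the constraints imposed on real parts. We write $E_{ij}$ for the matrix units.

### A. Convergence to the Wrong Point

For a constant $L\ge100$, consider the block diagonal $6\times6$ matrix

$$H=\begin{pmatrix}0&x_1&x_2\\x_1&-y_1&c\\x_2&c&-y_2\end{pmatrix}\oplus\operatorname{diag}\Big(-\frac{20(x_1+x_2)}L,\ \ \frac{y_1}{L^2}-y_2,\ \ \frac{y_2}{L^2}-y_1\Big). \tag{5.1}$$

Let $\mathcal P_i$ consist of those $p\succeq0$ that are orthogonal to $\partial H/\partial x_i$, $\partial H/\partial y_i$ and $\partial H/\partial c$. Explicitly,

$$\begin{aligned}\mathcal P_1&:\quad p_{23}=0,\quad Lp_{12}=10p_{44},\quad L^2(p_{22}+p_{66})=p_{55},\\ \mathcal P_2&:\quad p_{23}=0,\quad Lp_{13}=10p_{44},\quad L^2(p_{33}+p_{55})=p_{66}.\end{aligned} \tag{5.2}$$

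Each family contains a positive definite matrix. To obtain one, start from the identity and set $p_{12}=p_{13}=10/L$ symmetrically. Then change $p_{55}$ to $2L^2$ for $\mathcal P_1$, or $p_{66}$ to $2L^2$ for $\mathcal P_2$.

On the intersection, adding the last equations in (5.2) gives $p_{22}=p_{33}=p_{55}=p_{66}=0$. Positivity then forces $p_{12}=0$, and so $p_{44}=0$. Thus $\mathcal P_1\cap\mathcal P_2=\{aE_{11}\mid a\ge0\}$. Since $D_\phi(aE_{11},I)=a\log a-a+6$, the projection of the identity onto this ray is $E_{11}$.

**Proposition 5.1.** *For all sufficiently large $L$, alternating projections onto $\mathcal P_1$ and $\mathcal P_2$, started at the identity, converge to $aE_{11}$ with $a\ge e^{1/400}>1$.*

By Proposition 2.2 the iterates have the form $e^H$, with all five parameters initially zero. Projection onto $\mathcal P_i$ minimizes the convex function

$$f=\operatorname{tr}e^H$$

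over $(x_i,y_i,c)$ while the other pair is held fixed. In particular $f$ decreases from its initial value $6$.

Let $r(x,y)\ge0$ be the larger eigenvalue of $M=\left(\begin{smallmatrix}0&x\\x&-y\end{smallmatrix}\right)$, so that

$$r(y+r)=x^2 . \tag{5.3}$$

The largest eigenvalue of the $3\times3$ block in (5.1) is at least $r(x_i,y_i)$ for both values of $i$. Consequently a projection cannot bring $f$ below the level $e^r$ set by the fixed pair. The three scalar entries push the free pair outward until it sets almost the same level, which then obstructs the next projection. The following lemma makes this precise.

**Lemma 5.2.** *Let $r_0>0$. Fix one pair $(x,y)$, with $x>0$ and $r=r(x,y)\in[r_0,3]$. Minimize $f$ over $c$ and the other pair. Let $(x_+,y_+)$ be the resulting pair, and put $r_+=r(x_+,y_+)$. If $y$ is large enough, then $x_+>0$ and*

$$r_+=r+O(y^{-1/2}),\qquad y_+=L^2y\,\big(1+O(y^{-1/2})\big),\qquad \min f=e^r+O(y^{-1}).$$

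*The threshold for $y$ and the implied constants depend only on $r_0$.*

*Proof.* We compare the minimizer with an explicit test point. The smaller eigenvalue of $M$ is $-y-r$. It has a unit eigenvector $w$ with $w_1=\sqrt{r/(y+2r)}$. Put $\mu=80\sqrt y$, assume $y>2\mu$, and set

$$k=L(y-2\mu),\qquad(\hat x,\hat c)=kw,\qquad\hat y=L^2(y-\mu).$$

At this point the $3\times3$ block is orthogonally similar to

$$(r)\oplus\begin{pmatrix}-y-r&k\\k&-\hat y\end{pmatrix}.$$

We have $y+r-\mu\ge y-2\mu$ and $\hat y-\mu\ge L^2(y-2\mu)$, so the product of these two positive numbers is at least $k^2$. Hence both eigenvalues of the second summand are at most $-\mu$. The scalar entries $\hat y/L^2-y$ and $y/L^2-\hat y$ are also at most $-\mu$.

The remaining scalar entry contributes $\varepsilon=e^{-20(x+\hat x)/L}$ to $f$. Since $x\le2\sqrt y$ and $\hat x\le2L\sqrt y$, we have $\varepsilon\ge e^{-\mu}$. Therefore

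$$e^r\le\min f\le e^r+5\varepsilon . \tag{5.4}$$

Moreover $\hat x=L\sqrt{ry}\,(1+O(y^{-1/2}))$, so $\varepsilon=O(y^{-1})$.

At the minimizer, retain only three of the six exponentials that make up $f$. By (5.4),

$$\big(e^{\max(r,r_+)}-e^r\big)+e^{-20(x+x_+)/L}+e^{y_+/L^2-y}\le5\varepsilon .$$

All three terms are nonnegative, and $5\varepsilon\le1$ for large $y$. It follows that

$$r_+\le r+5\varepsilon,\qquad x_+\ge\hat x-L,\qquad y_+\le L^2y .$$

In particular $x_+>0$, and (5.3) gives

$$\frac{r_+}r\cdot\frac{y_++r_+}{L^2y}=\frac{x_+^2}{L^2ry}\ge1-O(y^{-1/2}).$$

Each factor on the left is positive and at most $1+O(y^{-1})$. Hence each equals $1+O(y^{-1/2})$. □

*Proof of Proposition 5.1.* In the first projection $x_2=y_2=0$. The test point $x_1=L/10$, $y_1=L^2/10$, $c=0$ has $r(x_1,y_1)\le1/10$, and so

$$\min f\le1+2e^{1/10}+e^{-2}+2e^{-L^2/10}<3.35 .$$

The $3\times3$ block has two zero diagonal entries, so it contributes at least $2$ to $f$. Also $e^{y_1/L^2}+e^{-y_1}\ge1$. At the minimizer we therefore have $e^{-20x_1/L}<0.35$ and $e^{y_1/L^2}<1.35$. This gives $x_1>L/20$ and $y_1<L^2/3$. Using $r(x_1,y_1)<2$ and (5.3), we obtain

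$$r(x_1,y_1)\ge1/200,\qquad y_1\ge L^2/1000 .$$

Let $r^{(t)}$ and $y^{(t)}$ be the values for the pair updated at step $t$. We always have $r^{(t)}\le\log6$. Take $r_0=1/400$ and let $L$ be large. As long as $r^{(t)}\ge r_0$, Lemma 5.2 gives inductively that the updated $x$ is positive and that

$$y^{(t+1)}\ge4y^{(t)},\qquad|r^{(t+1)}-r^{(t)}|\le C\,(y^{(t)})^{-1/2},$$

with $C$ an absolute constant. These changes sum to at most $2C\sqrt{1000}/L$, which is less than $1/400$ for large $L$. Hence $r^{(t)}\ge1/400$ for all $t$, and $r^{(t)}$ converges.

It follows that $\operatorname{tr}q^{(t)}$ decreases to a limit $a\ge e^{1/400}$. By Proposition 2.5 the iterates are bounded and all their cluster points lie in $\mathcal P_1\cap\mathcal P_2$. The only point there with trace $a$ is $aE_{11}$. □

**Corollary 5.3.** *There are two intersecting linear families of $7\times7$ density matrices, each containing a positive definite matrix, with the following property. Alternating relative entropy projections started at $I/7$ converge to a state in the intersection that does not maximize the von Neumann entropy there.*

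*Proof.* Impose (5.2) on $7\times7$ matrices, and add the constraint $\operatorname{tr}p=1$ to each family. The constraints (5.2) are homogeneous, so by Proposition 2.2 the new iterates are $(q^{(t)}\oplus1)/(\operatorname{tr}q^{(t)}+1)$. They converge to $(aE_{11}+E_{77})/(a+1)$ with $a>1$. The intersection consists of all states supported on coordinates $1$ and $7$, and its maximum entropy state is $(E_{11}+E_{77})/2$. □

### B. Failure of Convergence

The parameters in the last example retain a positive level $r$ indefinitely. We now take two copies and move this level back and forth between them. The transfer uses many small turns, each with a loss of second order. This device is familiar from the divergent products of orthogonal projections in infinite dimensions constructed by Paszkiewicz (2012) and Kopecká and Müller (2014).

**Proposition 5.4.** *For $12\times12$ matrices there are five linear families, with a common point and each containing a positive definite matrix, for which some sequence of successive projections started at the identity does not converge.*

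*Proof.* Take two copies $H$ and $\tilde H$ of (5.1). Choose their constants large enough for Proposition 5.1, with $\log L/\log\tilde L$ irrational. Let $\mathcal P_1,\mathcal P_2$ constrain the first diagonal block, and $\tilde{\mathcal P}_1,\tilde{\mathcal P}_2$ the second. The fifth family $\mathcal P_3$ consists of the matrices in $\mathcal P_2\cap\tilde{\mathcal P}_2$ that are orthogonal to

$$\partial H/\partial x_1\ \oplus\ (-\partial\tilde H/\partial\tilde x_1).$$

It contains the direct sum of the positive definite matrices constructed after (5.2) for $\mathcal P_2$ and $\tilde{\mathcal P}_2$. All five families contain $0$. The iterates have the form $e^H\oplus e^{\tilde H}$, and each projection decreases $f+\tilde f$ from its initial value $12$.

Let $(r,y)$ and $(\tilde r,\tilde y)$ refer to the pair most recently minimized over in each copy. Call $z=(\sqrt r,\sqrt{\tilde r})$ the *position*, and define

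$$G(u,\tilde u)=e^{u^2}+e^{\tilde u^2}.$$

Then $G(z)\le12$ and $\nabla^2G\succeq2I$. For $z$ in the open positive quadrant and $0<\omega<\pi/2$, let $T_\omega z$ minimize $G$ on the line through $z$ with normal $(\cos\omega,\sin\omega)$. This point is again in the open quadrant, and the gradient of $G$ there has polar angle $\omega$. If $\tau$ is a unit vector along the line, strong convexity gives

$$0\le G(z)-G(T_\omega z)\le\tfrac14\langle\nabla G(z),\tau\rangle^2 . \tag{5.5}$$

If each copy is run as in Proposition 5.1, the position tends to a point $z_0$ with positive coordinates. Write $G(z_0)=2+2\delta$, where $\delta>0$, and let $\omega_0$ be the angle of $\nabla G(z_0)$. Fix a compact interval $J\subset(0,\pi/2)$ of positive length containing $\omega_0$. The set

$$K=\{z\mid2+\delta\le G(z)\le12,\ \ \arg\nabla G(z)\in J\}$$

is a compact subset of the open quadrant. We choose $r_0$ so that Lemma 5.2 applies to both copies at all positions in a neighborhood of $K$.

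Choose angles $\omega_k\in J$ that visit both endpoints infinitely often, and small tolerances $\epsilon_k>0$, so that

$$\sum_k\big(\epsilon_k+(\omega_{k+1}-\omega_k)^2\big) \tag{5.6}$$

is as small as we need. This is possible because crossing $J$ in $N$ equal steps contributes $|J|^2/N$.

We construct the order of projections in rounds. After round $k$ there will be a point $z_k\in K$ with $\arg\nabla G(z_k)=\omega_k$. The position will be within $\epsilon_k$ of $z_k$, and will remain so under any further alternation within either copy. By Lemma 5.2 the total drift under such alternation is $O(y^{-1/2}+\tilde y^{-1/2})$, so it can be controlled by making $y$ and $\tilde y$ large. Round $0$ runs each copy for a sufficiently large even number of steps.

In round $k+1$, first alternate for $j$ steps in the first copy and $\tilde\jmath$ steps in the second. Here $j,\tilde\jmath\ge3$ are odd, and the runs begin and end with $\mathcal P_1$ and $\tilde{\mathcal P}_1$ respectively. By Lemma 5.2, the ratios $y/L^{2j}$ and $\tilde y/\tilde L^{2\tilde\jmath}$ have positive limits as $j,\tilde\jmath\to\infty$. The numbers $j\log L-\tilde\jmath\log\tilde L$, with $j,\tilde\jmath$ odd and larger than any given bound, are dense in $\mathbb R$. We can therefore let $y,\tilde y\to\infty$ while the angle of $(\sqrt y,\sqrt{\tilde y})$ tends to $\omega_{k+1}$. Below, $o(1)$ refers to this limit.

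Let $z$ be the position reached, and put $z_{k+1}=T_{\omega_{k+1}}z$. The first two derivatives of $G$ are bounded on $\{G\le12\}$, so (5.5) gives

$$G(z_{k+1})\ge G(z_k)-C\big(\epsilon_k+(\omega_{k+1}-\omega_k)^2\big)$$

for an absolute constant $C$. Taking (5.6) smaller than $\delta/C$ ensures that $z_{k+1}\in K$.

End the round by projecting onto $\mathcal P_3$. This minimizes $f+\tilde f$ over the second pairs, over $c$ and $\tilde c$, and over $x_1,\tilde x_1$ with their sum fixed. In the coordinates $(u,\tilde u)=(x_1/\sqrt y,\ \tilde x_1/\sqrt{\tilde y})$, the last condition describes a line through $z+o(1)$ with normal $(\sqrt y,\sqrt{\tilde y})$. The minimizer of $G$ on this line is $z_{k+1}+o(1)$.

By (5.3), $r(u\sqrt y,y)\to u^2$ uniformly for bounded $u$, and $(u,\tilde u)$ is bounded where $f+\tilde f\le12$. On that set we thus have $f+\tilde f\ge G(u,\tilde u)-o(1)$. At the minimizer of $G$ on the line, Lemma 5.2 shows that this bound is attained up to $o(1)$. By strong convexity, the projection has $(u,\tilde u)=z_{k+1}+o(1)$.

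Applying Lemma 5.2 once more, the new position is $z_{k+1}+o(1)$, and the new values of $y$ and $\tilde y$ are larger than the old ones. Taking $j$ and $\tilde\jmath$ large enough completes the round. The lemma also allows us to require that the two block traces be within $\epsilon_{k+1}$ of the two summands of $G(z_{k+1})$.

If the iterates converged, so would their block traces, and hence so would $z_k$. This is impossible, since $\nabla G$ does not vanish on $K$ and its angles $\omega_k$ do not converge. □

## VI. Conclusion

For continuous Legendre functions with closed domain and finite conjugate, duality up to the boundary is equivalent to the Legendre condition on lines together with property (P). Continuity of the distance, which confines the classical theory on compact sets to polytopes, is not needed for duality or for convergence. For quantum relative entropy the domain lacks (P), and both the correctness and the convergence of successive projections can fail.

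Some questions remain. We have shown that (P) is necessary for duality, but not that it is necessary for any particular algorithm. The linear families in Section V have codimension at least three, and the order in Proposition 5.4 is not cyclic. We do not know whether hyperplanes suffice for a wrong limit, or whether cyclic quantum projections can diverge.
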